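# Preserving paths on an arbitrary compact set: the sharp trade-off between dimension and resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection nearly preserves the lengths of paths on a submanifold of $\mathbb R^D$ once the target dimension exceeds a bound involving the dimension and curvature of the manifold, a covering number and the distortion [Verma, 2011]. We determine what a covering number alone can guarantee when the map may be nonlinear and may depend on the set. Suppose a compact set $S\subset\mathbb R^D$ is covered by $N$ balls of radius $r$. For every $d\ge1$ and every $w>3000\,rN^{1/(d+1)}$, there is a 1-Lipschitz map from $S$ to $\mathbb R^d$ under which each path retains at least its length at resolution $w$, that is, the least length of a path staying within $w$ of it. For all $r$, $N$ and $d<D$, this resolution is optimal in the worst case up to an absolute constant. The main step is a width inequality with an absolute constant: a 1-Lipschitz map sends $S$ into a $d$-dimensional polyhedron while moving points by less than any given $w>3000\,\mathrm{HC}_{d+1}(S)^{1/(d+1)}$, where HC is Hausdorff content.

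## 1 Introduction

Baraniuk and Wakin [2009] and Clarkson [2008] showed that a random linear map of low rank nearly preserves the geometry of a smooth submanifold of $\mathbb R^D$. Verma [2011] treated path lengths directly. For an $n$-manifold with second fundamental form bounded by $1/\tau$, he obtained distortion $1\pm\epsilon$ in dimension $O(\epsilon^{-2}(\ln G+n\ln(2/\epsilon)))$, where $G$ is a covering number at a scale of order $\tau\epsilon^2$. Dirksen [2016] placed such bounds in a general theory of subgaussian maps.

Part of Verma's motivation was that paths might be cheaper to preserve than Euclidean distances. For nonlinear maps they are. The factor $\epsilon^{-2}$ is unavoidable for distances [Larsen and Nelson, 2017], whereas a Riemannian $n$-manifold has a length-preserving embedding in $\mathbb R^{2n+1}$ [Nash, 1954] and a length-preserving map to $\mathbb R^n$ [Gromov, 1986]. Verma [2013] developed algorithms along Nash's lines. These results rely on the manifold structure. A data set, however, may branch, be rough at many scales, or be thickened by noise in all $D$ directions.

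We therefore ask how well paths can be preserved in $\mathbb R^d$ if all we know is that the set is covered by $N$ balls of radius $r$. Features of a path below some resolution must then be given up. We show that the best worst-case resolution lies between $\frac16rN^{1/(d+1)}$ and $3000\,rN^{1/(d+1)}$, with no multiplicative distortion. In particular, $\lceil\log_2N\rceil$ dimensions give resolution $O(r)$. Our maps depend on the set and need not be smooth. We prove their existence and make no claim about efficient computation.

The result follows from a geometric inequality. Guth [2017] proved that a Riemannian $m$-manifold of small volume has a map with small fibers to an $(m-1)$-dimensional complex. Liokumovich et al. [2022] and Papasoglu [2020] extended this to compact metric spaces of small $m$-dimensional Hausdorff content, and Nabutovsky [2022] obtained a constant linear in $m$. Those theorems apply in general metric spaces and have local versions, neither of which we treat. For subsets of Euclidean space we strengthen the global inequality in two ways: the constant is independent of $m$, and the map is 1-Lipschitz. The closest result on 1-Lipschitz maps that we know comes from the solution of Laczkovich's problem by Gáspár [2026]. His Corollary 1.15 moves a compact Lebesgue null set into finitely many hyperplanes with arbitrarily small displacement. This is our Theorem 2 when $D=d+1$ and the content is zero.

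Random projections are the main tool of the proof. Our key lemma (Lemma 11) solves a transport problem in each Gaussian projection to $\mathbb R^{d+1}$ and combines the solutions into one convex function on $\mathbb R^D$. The proximal map of this function reduces the content by a factor $2^{d+1}$. The argument borrows the construction of potentials from cyclical monotonicity [Rockafellar, 1970] and the second moment method for projections [Kaufman, 1968]. Its minimization over barycenters resembles the weak transport problem of Gozlan and Juillet [2020].

## 2 Preserving paths on an arbitrary compact set

### 2.1 Notation and Preliminaries

Balls $B(a,r)$ are closed and Euclidean, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$. For a nonempty compact set $S\subset\mathbb R^D$, let $S^w$ be its closed $w$-neighborhood and let $N(S,r)$ be the least number of balls of radius $r$ that cover it. Its $m$-dimensional *Hausdorff content* is
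$$\mathrm{HC}_m(S):=\inf\Big\{\sum_i r_i^m:\ S\subset\bigcup_iB(a_i,r_i)\Big\},$$
where the covers are finite and the radii positive. Content is subadditive, does not increase under 1-Lipschitz maps of $\mathbb R^D$, and satisfies $\mathrm{HC}_m(S)\le N(S,r)\,r^m$.

A path is a continuous map $\gamma$ on an interval $[a,b]$, and $L(\gamma)\in[0,\infty]$ is its length. We write $\mathrm{geo}_X(x,y)$ for the infimum of the lengths of paths in $X$ from $x$ to $y$. The *length at resolution $w$* of a path in $\mathbb R^D$ is
$$L_w(\gamma):=\inf\{L(\sigma):\ \sigma\text{ a path in }\mathbb R^D,\ \|\sigma(t)-\gamma(t)\|\le w\text{ for all }t\}.$$
Clearly $L_w(\gamma)\ge\|\gamma(b)-\gamma(a)\|-2w$. If $\gamma$ is $C^2$ with unit speed, integrating by parts in $L(\sigma)\ge\int\langle\gamma',d\sigma\rangle$ gives
$$L_w(\gamma)\ge L(\gamma)-2w-w\int_a^b\|\gamma''\|.\tag{1}$$

### 2.2 Main Results

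**Theorem 1** *Let $S\subset\mathbb R^D$ be nonempty and compact, and let $d\ge1$. Pick any*
$$w>3000\,\mathrm{HC}_{d+1}(S)^{1/(d+1)},$$
*for instance any $w>3000\,rN(S,r)^{1/(d+1)}$ with $r>0$.*

i) *For every 1-Lipschitz $F:\mathbb R^D\to\mathbb R^d$, there is a 1-Lipschitz $f:S\to\mathbb R^d$ with $\|f-F\|\le w$ on $S$ such that every path $\gamma$ in $S$ satisfies*
$$L_w(\gamma)\le L(f\circ\gamma)\le L(\gamma).\tag{2}$$

ii) *There is a 1-Lipschitz $f:S\to\mathbb R^{2d+1}$ that satisfies (2) and, for all $x,y\in S$,*
$$\mathrm{geo}_{S^w}(x,y)-2w\le\mathrm{geo}_{f(S)}(f(x),f(y))\le\mathrm{geo}_S(x,y).$$

We derive this from the following width inequality.

**Theorem 2** *For $S$, $d$ and $w$ as in Theorem 1, there is a 1-Lipschitz map $\psi:\mathbb R^D\to\mathbb R^D$ with $\sup_x\|\psi(x)-x\|<w$ that sends a neighborhood of $S$ into a finite simplicial complex $Z\subset\mathbb R^D$ of dimension at most $d$.*

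Only the numerical constant in these bounds can be improved.

**Theorem 3** *Let $S$ be a ball of radius $\rho$ in $\mathbb R^{d+1}\subset\mathbb R^D$. If a Lipschitz map $f:S\to\mathbb R^d$ satisfies $L(f\circ\gamma)\ge L_w(\gamma)$ for all paths in $S$, then $w\ge\rho/2$. Consequently, for all $r>0$, $N\ge1$ and $1\le d<D$, some compact set with $N(S,r)\le N$ requires $w\ge\frac16rN^{1/(d+1)}$ in (2).*

In logarithmic dimension, Theorem 1 takes the following form.

**Corollary 4** *Let $S\subset\mathbb R^D$ be compact, $N:=N(S,r)\ge2$ and $w:=6000r$. If $d\ge\log_2N$, some 1-Lipschitz $f:S\to\mathbb R^d$ satisfies (2). If $d\ge38\ln N$, it can be chosen so that also $\|f(x)-f(y)\|\ge\frac12\|x-y\|-3w$ for all $x,y\in S$.*

For example, take $r=\epsilon\tau/6000$ and $d\ge\log_2N(S,r)$. By (1), every $C^2$ path in $S$ with curvature at most $1/\tau$ satisfies
$$(1-\epsilon)L(\gamma)-2\epsilon\tau\le L(f\circ\gamma)\le L(\gamma).$$
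The dimension has no factor $\epsilon^{-2}$, and no regularity of $S$ is needed.

Linear maps can require exponentially more dimensions. Let $S$ consist of $B(0,r)$ and the segments $[0,4we_j]$ for $1\le j\le k$, where $w=6000r$. Then $N(S,r)=O(k)$. A linear $f$ satisfying (2) has norm at most one, so $\sum_j\|f(e_j)\|^2\le d$. It also has $\|f(e_j)\|\ge1/2$ for every $j\le k$. Hence $d\ge k/4$.

## 3 Proof

Throughout, $m:=d+1\ge2$, and $\Phi$ is an $m\times D$ matrix with independent standard Gaussian entries. We will drive the $m$-content of $S$ to zero by a sequence of 1-Lipschitz maps, send the resulting set into a polyhedron, and fold the polyhedron into $\mathbb R^d$. Four known results are needed.

**Lemma 5 (proximal maps, see Moreau [1965])** *Let $W:\mathbb R^D\to\mathbb R$ be convex. For each $y$ there is a unique point $x=:\mathrm{prox}_W(y)$ such that $y-x$ lies in the subdifferential $\partial W(x)$. The map $\mathrm{prox}_W$ is 1-Lipschitz and moves points by at most the Lipschitz constant $\mathrm{Lip}(W)$.*

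**Lemma 6 (Blaschke–Santaló inequality, see e.g. Schneider [2014])** *If a convex body $A\subset\mathbb R^m$ has centroid $0$, then $\mathrm{vol}(A)\,\mathrm{vol}(A^\circ)\le\omega_m^2$, where $A^\circ:=\{u:\langle u,\xi\rangle\le1\text{ for all }\xi\in A\}$.*

**Lemma 7 (covers of a simplex, see Knaster et al. [1929])** *Let $\Delta$ be the simplex of probability vectors indexed by a finite set $Q$, and let $C_q\subset\Delta$, $q\in Q$, be closed. If every $t\in\Delta$ lies in some $C_q$ with $t_q>0$, then the sets $C_q$ have a common point.*

**Lemma 8 (folding a polyhedron, due to Krat, Akopyan and Minemyer; see Theorem 1.3 of Petrunin [2011] and Theorems 2.6 and 1.2 of Minemyer [2015])** *Let $Z\subset\mathbb R^D$ be a connected finite simplicial complex of dimension at most $d$. Let $F:Z\to\mathbb R^k$ be 1-Lipschitz for $\mathrm{geo}_Z$, and let $\eta>0$. If $k\ge d$, there is a continuous $g:Z\to\mathbb R^k$ with $\|g-F\|\le\eta$ that preserves the length of every path. If $k\ge2d+1$, then $g$ can be taken injective.*

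The next lemma says that a spread-out distribution has a small polar set.

**Lemma 9** *Let $Y\in\mathbb R^m$ be a bounded random vector with mean zero and density at most $\kappa$, and let $t>0$. Let $A$ be a compact convex set such that $\langle u,\xi\rangle\le t$ for all $\xi\in A$ and all $u$ in the support of $Y$. Then $\mathrm{vol}(A)\le2\kappa(2t)^m\omega_m^2$.*

**Proof:** We may assume that $A$ has nonempty interior. Let $g$ be its centroid. The variable $t-\langle Y,g\rangle$ is nonnegative with mean $t$, so it is at most $2t$ with probability at least $1/2$. On this event $Y\in2t(A-g)^\circ$. Hence $1/2\le\kappa(2t)^m\mathrm{vol}((A-g)^\circ)$, and Lemma 6 finishes the proof. ∎

We also need to deduce small content in $\mathbb R^D$ from small convex sets in random projections.

**Lemma 10** *Let $T\subset B(0,1)\subset\mathbb R^D$ be nonempty and compact, and put $\delta:=2^{-10m}$. For almost every $\Phi$, let $A_\Phi\subset B(0,2\sqrt m)\subset\mathbb R^m$ be a nonempty compact convex set occupying at most a fraction $\delta$ of the volume of that ball. Suppose that $\mathbf P[\Phi z\in A_\Phi]\ge1/2$ for each $z\in T$. Then $\mathrm{HC}_m(T)\le2^{-m}$.*

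**Proof:** We replace $T$ by a finite set whose size controls the content, and bound that size by a second moment.

*A finite set that controls the content:* Choose $T'\subset T$ of largest cardinality $n$ such that every ball of radius $s\ge\delta$ contains at most $(s/\delta)^m$ points of $T'$. Taking $s=1$ shows that $1\le n\le\delta^{-m}$.

Each $z\in T$ lies in a ball $B$ of some radius $s\ge\delta$ with
$$(s/\delta)^m\le2\,|T'\cap B|.$$
For $z\in T'$, take $B(z,\delta)$. For other $z$, maximality gives a ball containing $z$ with $|T'\cap B|+1>(s/\delta)^m\ge1$, which implies the inequality. These balls have bounded radii. The Vitali covering lemma gives a disjoint subfamily whose five-fold enlargements cover $T$. It is finite, since each ball meets $T'$. Thus
$$\mathrm{HC}_m(T)\le2\cdot5^m\,n\delta^m.\tag{3}$$

*Enlarging the convex sets:* We will use
$$2^m\le\omega_mm^{m/2}\le(2\pi e)^{m/2}.$$
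The first inequality holds because $B(0,\sqrt m)$ contains $[-1,1]^m$. The second follows by integrating the Gaussian density over that ball.

Put $\sigma:=\delta\sqrt m$. By Steiner's formula and the monotonicity of mixed volumes, $\mathrm{vol}(A+B(0,\sigma))-\mathrm{vol}(A)$ is monotone in the convex set $A$. Comparing $A_\Phi$ with $B(0,2\sqrt m)$ gives
$$\begin{aligned}\mathrm{vol}(A_\Phi+B(0,\sigma))&\le\omega_m(2\sqrt m)^m\big[\delta+(1+\delta/2)^m-1\big]\\&\le\omega_m(3\sqrt m)^m\delta\le(12.4)^m\delta.\end{aligned}\tag{4}$$
Here $(1+\delta/2)^m-1\le\delta((3/2)^m-1)$ by convexity in $\delta$.

*Effect of the projection on overlaps:* Let $B_z:=B(\Phi z,\sigma)$ and $v:=\mathrm{vol}(B_z)\ge(2\delta)^m$. For $z\ne z'$, the density of $\Phi(z-z')$ is at most $(2\|z-z'\|)^{-m}$. Therefore
$$\mathbf E\,\mathrm{vol}(B_z\cap B_{z'})\le v^2(2\|z-z'\|)^{-m}.$$
Fix $z\in T'$ and list $T'$ by distance from $z$, starting with $z$. For $k\ge2$, the $k$-th point $z'$ has $\|z-z'\|^m\ge k\delta^m$, by the defining property of $T'$. The diagonal term is $v\le v^2(2\delta)^{-m}$. Since $\sum_{k\le n}1/k\le1+\ln n\le8m^2$, we obtain
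$$\mathbf E\sum_{z,z'\in T'}\mathrm{vol}(B_z\cap B_{z'})\le8m^2\,nv^2(2\delta)^{-m}.\tag{5}$$

*Bounding the cardinality:* Let $n_\Phi$ be the number of $z\in T'$ with $\Phi z\in A_\Phi$. Then $\mathbf E\,n_\Phi^2\ge n^2/4$. The sum of the indicators of the corresponding balls $B_z$ has integral $n_\Phi v$ and vanishes outside $A_\Phi+B(0,\sigma)$. The Cauchy–Schwarz inequality, (4) and (5) give
$$n^2v^2/4\le(12.4)^m\delta\cdot8m^2\,nv^2(2\delta)^{-m}.$$
Thus $n\delta^m\le32m^2(6.2)^m\delta$. Finally, (3) and the inequality $64m^2\le16^m$ for $m\ge2$ yield
$$\mathrm{HC}_m(T)\le64m^2\,31^m\,2^{-10m}\le(31/64)^m.\qquad∎$$

**Lemma 11** *Let $B(a_i,r_i)$, $1\le i\le N$, be balls of positive radii in $\mathbb R^D$, and put $h:=(\sum_ir_i^m)^{1/m}$. There is a convex $W:\mathbb R^D\to\mathbb R$ with $\mathrm{Lip}(W)\le1500h$ such that, for every $i$,*
$$\mathrm{HC}_m\big(\mathrm{prox}_W(B(a_i,r_i))\big)\le(r_i/2)^m.$$

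**Proof:** For each $\Phi$ we divide a ball of slopes in $\mathbb R^m$ among the indices $i$, giving index $i$ a share proportional to $r_i^m$. An optimal division produces a convex function that grows quickly away from certain points $x_i$. This growth confines the image of each ball, and Lemmas 9 and 10 turn the confinement into a content bound.

*Dividing the slopes:* Put $\mu_i:=(r_i/h)^m$ and $R:=1500h/\sqrt m$. Let $\lambda$ be the uniform probability measure on $B(0,R)\subset\mathbb R^m$. A *division* is a family of measurable functions $\pi_i(\Phi,u)\ge0$ with
$$\sum_i\pi_i=1,\qquad\int\pi_i(\Phi,u)\,d\lambda(u)=\mu_i\quad\text{for almost every }\Phi.$$
One example is $\pi_i\equiv\mu_i$. Given a division, let $\nu_{i,\Phi}$ be the probability measure $\mu_i^{-1}\pi_i(\Phi,\cdot)\lambda$, let $b_{i,\Phi}$ be its mean, and put
$$p_i:=\mathbf E\,\Phi^{\mathsf T}b_{i,\Phi}\in\mathbb R^D.$$

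The divisions form a closed, bounded, convex subset of $L^2(\mathbf P\otimes\lambda;\mathbb R^N)$, which is therefore weakly compact. Each $p_i$ is a continuous linear function of $\pi$. So some division minimizes $\sum_i\mu_i\|a_i-p_i\|^2$. Fix it, and set $x_i:=a_i-p_i$. Differentiating along segments of divisions shows that $\pi$ maximizes
$$J(\pi'):=\mathbf E\int\sum_i\pi_i'(\Phi,u)\,\langle u,\Phi x_i\rangle\,d\lambda(u)$$
over all divisions $\pi'$, with the $x_i$ held fixed.

*An inequality along cycles:* Define
$$k_{i,\Phi}(\xi):=\max_{u\in\operatorname{supp}\nu_{i,\Phi}}\langle u,\xi\rangle,\qquad H_i(z):=\mathbf E\,k_{i,\Phi}(\Phi z).$$
The first function is jointly measurable in $(\Phi,\xi)$, being the limit of $t^{-1}\ln\int e^{t\langle u,\xi\rangle}d\nu_{i,\Phi}$ as $t\to\infty$. The function $H_i$ is convex and vanishes at $0$. Since $\mathbf E\|\Phi z\|\le\sqrt m\|z\|$, its Lipschitz constant is at most $R\sqrt m=1500h$.

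We claim that for distinct indices $i_1,\dots,i_q$, with $i_{q+1}:=i_1$,
$$\sum_{l=1}^qH_{i_l}(x_{i_{l+1}}-x_{i_l})\le0.\tag{6}$$
Write $\xi_l:=\Phi(x_{i_{l+1}}-x_{i_l})$. If (6) fails, there are $\eta>0$ and an event $\Omega$ of positive probability on which $\sum_lk_{i_l,\Phi}(\xi_l)>q\eta$. For $\Phi\in\Omega$ put
$$E_l:=\{u:\langle u,\xi_l\rangle>k_{i_l,\Phi}(\xi_l)-\eta\},\qquad\beta_l:=\int_{E_l}\pi_{i_l}\,d\lambda>0,\qquad\beta:=\min_l\beta_l.$$
On $\Omega$, simultaneously for all $l$, subtract $(\beta/\beta_l)\mathbf 1_{E_l}\pi_{i_l}$ from $\pi_{i_l}$ and add it to $\pi_{i_{l+1}}$. Each of these indices loses and gains mass $\beta$, so the result is a division. It increases $J$ by at least
$$\mathbf E\Big[\mathbf 1_\Omega\,\beta\Big(\sum_lk_{i_l,\Phi}(\xi_l)-q\eta\Big)\Big]>0.$$
This contradiction proves (6).

*Constructing the convex function:* Give the directed edge from $i$ to $j$ the weight $H_i(x_j-x_i)$. Let $c_j$ be the largest weight of a walk ending at $j$, the empty walk included. By (6) no cycle has positive weight, so $c_j$ is finite. Also $c_j\ge c_i+H_i(x_j-x_i)$ for all $i,j$. Define
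$$W(x):=\max_i\,[\,c_i+H_i(x-x_i)\,].$$
Then $W$ is convex, $\mathrm{Lip}(W)\le1500h$, and $W(x_i)=c_i$. In particular,
$$W(x_i+z)-W(x_i)\ge H_i(z)\quad\text{for all }z.\tag{7}$$

*Effect of the proximal map on one ball:* Fix $i$, take $y\in B(a_i,r_i)$, and write $\mathrm{prox}_W(y)=x_i+z$. The vector
$$y-x_i-z=(y-a_i)+p_i-z$$
is a subgradient of $W$ at $x_i+z$. Together with (7), this gives
$$H_i(z)\le\langle(y-a_i)+p_i-z,\ z\rangle.$$
Let $s_\Phi(\xi):=k_{i,\Phi}(\xi)-\langle b_{i,\Phi},\xi\rangle$, which is convex and nonnegative. Then
$$0\le\mathbf E\,s_\Phi(\Phi z)=H_i(z)-\langle p_i,z\rangle\le r_i\|z\|-\|z\|^2\le r_i^2/4.\tag{8}$$
In particular $\|z\|\le r_i$.

*Bounding the content of the image:* Consider the compact convex set
$$A_\Phi:=\{\xi\in B(0,2\sqrt m\,r_i):\ s_\Phi(\xi)\le r_i^2\}.$$
It contains $0$ and does not depend on $y$. Markov's inequality, applied to (8) and to $\mathbf E\|\Phi z\|^2\le mr_i^2$, shows that
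$$\mathbf P[\Phi z\in A_\Phi]\ge1-\tfrac14-\tfrac14=\tfrac12.$$
The density of $\nu_{i,\Phi}$ is at most
$$(\mu_i\omega_mR^m)^{-1}=\omega_m^{-1}\Big(\frac{\sqrt m}{1500\,r_i}\Big)^m.$$
Apply Lemma 9 to this measure, centered at its mean, with $t=r_i^2$. Since $m\ge2$, we get
$$\mathrm{vol}(A_\Phi)\le2\cdot1500^{-m}\,\omega_m(2\sqrt m\,r_i)^m\le2^{-10m}\,\omega_m(2\sqrt m\,r_i)^m.$$
Lemma 10 now applies to $T=r_i^{-1}\big(\mathrm{prox}_W(B(a_i,r_i))-x_i\big)$ and the sets $r_i^{-1}A_\Phi$. Rescaling gives the assertion. ∎

The last lemma passes from zero content to a polyhedron. For $D=m$, the existence of a 1-Lipschitz map of this kind is Corollary 1.15 of Gáspár [2026]. We need every codimension, and give a full proof.

**Lemma 12** *Let $Y\subset\mathbb R^D$ be nonempty and compact with $\mathrm{HC}_m(Y)=0$, and let $\eta>0$. There is a convex $W$ with $\mathrm{Lip}(W)<\eta$ such that $\mathrm{prox}_W$ sends a neighborhood of $Y$ into a finite union of affine subspaces of dimension at most $m-1$.*

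**Proof:** Call a pair $(W,\mathcal A)$ *admissible* if $W$ is a maximum of finitely many affine functions, $\mathrm{Lip}(W)<\eta$, and $\mathcal A$ is a finite family of affine subspaces with $\mathrm{prox}_W(Y^{2s})\subset\bigcup\mathcal A$ for some $s>0$. The pair $(0,\{\mathbb R^D\})$ is admissible.

Suppose $(W,\mathcal A)$ is admissible and $A\in\mathcal A$ has dimension at least $m$. We construct an admissible pair in which $A$ is replaced by finitely many proper affine subspaces of $A$, and the other members of $\mathcal A$ are unchanged. Repeating this step on a member of largest dimension proves the lemma. Decrease $s$ so that $\mathrm{Lip}(W)+s<\eta$.

*Choosing new slopes:* Let $V$ be an $m$-dimensional linear subspace parallel to $A$, with orthogonal projection $\Pi$. Let $\Xi$ be the finite set of gradients of the affine functions defining $W$. The compact set
$$Y':=\bigcup_{\xi\in\Xi}\Pi(Y-\xi)$$
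is Lebesgue null in $V$. By volume comparison, its $\alpha$-separated subsets have $o(\alpha^{-m})$ points as $\alpha\to0$. On the other hand, $V\cap B(0,s)$ contains an $\alpha$-separated set of at least $(s/\alpha)^m$ points. Fix $\alpha$ and such a set $Q$ with more points than any $\alpha$-separated subset of $Y'$.

*Choosing their intercepts:* For a probability vector $t$ indexed by $Q$, put
$$W_t(x):=\max_{q\in Q}\,[\,\langle q,x\rangle+\Lambda t_q\,],$$
where $\Lambda>2|Q|\max\{|\langle q',y-q\rangle|:q,q'\in Q,\ y\in Y'\}$. Say that $q$ is *active* at $x$ if it attains this maximum. Let $C_q$ be the set of $t$ for which $q$ is active at $y-q$ for some $y\in Y'$. This set is closed. Some coordinate of $t$ is at least $1/|Q|$, so by the choice of $\Lambda$, every $t\in C_q$ has $t_q>0$.

Suppose the sets $C_q$ cover the simplex. Lemma 7 then gives one $t$ and points $y_q\in Y'$ such that each $q$ is active at $y_q-q$. Adding the inequalities that express this for $q$ and $q'$ gives
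$$\langle q-q',\,y_q-y_{q'}\rangle\ge\|q-q'\|^2.$$
So the points $y_q$ are $\alpha$-separated, contradicting the choice of $Q$.

We may therefore fix $t$ outside every $C_q$. By compactness there is $0<s'\le s$ such that
$$q\text{ is not active at }y'-q\quad\text{whenever }q\in Q\text{ and }y'\in V\cap(Y')^{s'}.\tag{9}$$

*Effect of adding the new function:* Let $y\in Y^{s'}$ and $x:=\mathrm{prox}_{W+W_t}(y)$. Then $y=x+\xi+q$ for some $\xi\in\partial W(x)$ and $q\in\partial W_t(x)\subset\operatorname{conv}Q$. Hence $x=\mathrm{prox}_W(y-q)$ with $y-q\in Y^{2s}$, and so $x\in\bigcup\mathcal A$.

Outside finitely many proper affine subspaces of $A$, the restrictions of $W$ and $W_t$ to $A$ are both locally affine. Suppose $x$ lies in $A$ and outside these subspaces. Then all subgradients of $W$ at $x$ have the same projection to $V$, so $\Pi\xi=\Pi\xi_0$ for some $\xi_0\in\Xi$. Likewise, since $Q\subset V$, the vector $q$ is the unique active slope at $x$. It is therefore active at $\Pi x=\Pi(y-\xi_0)-q$, contradicting (9). Thus $W+W_t$, together with the new family of subspaces, is admissible. ∎

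We can now assemble the results of Section 2.2.

**Proof of Theorem 2:** Choose $h$ with $\mathrm{HC}_m(S)<h^m$ and $3000h<w$. Put $S_0:=S$. Suppose $\mathrm{HC}_m(S_k)<(2^{-k}h)^m$. Apply Lemma 11 to a cover witnessing this inequality, and let $P_k$ be the resulting proximal map. It moves points by at most $1500\cdot2^{-k}h$. By subadditivity, $S_{k+1}:=P_k(S_k)$ has content less than $(2^{-k-1}h)^m$.

The maps $P_k\circ\dots\circ P_0$ converge uniformly to a 1-Lipschitz map $P$ that moves points by at most $3000h$. For each $k$, the set $P(S)$ is the image of $S_k$ under the limit of the remaining compositions, which is also 1-Lipschitz. Hence $\mathrm{HC}_m(P(S))=0$.

Apply Lemma 12 to $P(S)$ with $\eta=w-3000h$, and put $\psi:=\mathrm{prox}_W\circ P$. A bounded neighborhood of $S$ is sent into the intersection of a large cube with finitely many affine subspaces of dimension at most $d$. Triangulating this intersection gives $Z$. ∎

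**Proof of Theorem 1:** Take $\psi$ and $Z$ from Theorem 2, and $s>0$ with $\psi(S^s)\subset Z$. Since $d\ge1$, we can make $Z$ connected by adding segments and triangulating again.

For (i), pick $0<\theta<1$ and $0<\eta\le(1-\theta)s/2$. Lemma 8 gives a length-preserving $g:Z\to\mathbb R^d$ within $\eta$ of $\theta F$. Put $f:=g\circ\psi$. For every path $\gamma$ in $S$ we have $L(f\circ\gamma)=L(\psi\circ\gamma)$, which lies between $L_w(\gamma)$ and $L(\gamma)$. This is (2).

If $x,y\in S$ and $\|x-y\|\le s$, the segment from $x$ to $y$ lies in $S^s$, and $g\circ\psi$ does not lengthen it. If $\|x-y\|>s$, then
$$\|f(x)-f(y)\|\le\theta\|x-y\|+2\eta\le\|x-y\|.$$
So $f$ is 1-Lipschitz on $S$. Also, on $S$,
$$\|f-F\|\le\eta+(1-\theta)\max_Z\|F\|+\sup_x\|\psi(x)-x\|,$$
which is at most $w$ when $\theta$ is close to one.

For (ii), repeat the construction in $\mathbb R^{2d+1}$ with $F=0$ and $g$ injective. The upper bound follows from (2). Since $Z$ is compact, $g$ is a homeomorphism onto its image. A path in $f(S)$ from $f(x)$ to $f(y)$ is therefore the image of a path of the same length in $\psi(S)\subset S^w$ from $\psi(x)$ to $\psi(y)$. Attaching the segments $[x,\psi(x)]$ and $[\psi(y),y]$, which lie in $S^w$, proves the lower bound. ∎

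**Proof of Theorem 3:** Let $\ell(x,y)$ be the infimum of $L(f\circ\gamma)$ over paths in $S$ from $x$ to $y$. This is a pseudometric satisfying
$$\|x-y\|-2w\le\ell(x,y)\le\mathrm{Lip}(f)\|x-y\|.$$
Suppose $2w+\eta<\rho$ for some $\eta>0$. Choose finitely many points $y_j\in S$ that are $\eta/2$-dense for $\ell$, and define
$$\chi_j(x):=\max\{0,\eta-\ell(x,y_j)\},\qquad u(x):=\frac{\sum_j\chi_j(x)\,y_j}{\sum_j\chi_j(x)}.$$
Then $\|u(x)-x\|\le2w+\eta$, and $\|u(x)-u(y)\|\le C\ell(x,y)$ for some finite $C$.

Along any segment, the speed of $u$ is thus almost everywhere at most $C$ times that of $f$. Apply Rademacher's theorem, and Fubini's theorem in a countable dense set of directions. At almost every $x\in S$ we obtain $\|du_x(v)\|\le C\|df_x(v)\|$ for all $v\in\mathbb R^{d+1}$. Since $df_x$ has a nonzero kernel, $du_x$ is singular almost everywhere. By the area formula, $u(S)$ is Lebesgue null in $\mathbb R^{d+1}$.

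However, for $y\in\mathbb R^{d+1}$ within $\rho-2w-\eta$ of the center of $S$, the map $x\mapsto x-u(x)+y$ sends $S$ into itself. By Brouwer's theorem it has a fixed point, so $y\in u(S)$. This contradiction shows that $w\ge\rho/2$.

For the last assertion take $\rho=rN^{1/(d+1)}/3$. If $\rho\le r$, one ball covers $S$. Otherwise the volume bound gives $N(S,r)\le(1+2\rho/r)^{d+1}\le N$. ∎

**Proof of Corollary 4:** If $d\ge\log_2N$, then $N^{1/(d+1)}<2$, and Theorem 1 applies with $w=6000r$.

Suppose $d\ge38\ln N$. By the Johnson–Lindenstrauss lemma [Dasgupta and Gupta, 2003], any dimension at least $4(\epsilon^2/2-\epsilon^3/3)^{-1}\ln N$ suffices to preserve the squared distances among $N$ points up to $1\pm\epsilon$. Apply this with $\epsilon=3/5$ to the centers of the cover. After rescaling, we get a map $F$ on the centers that multiplies each distance by a factor in $[1/2,1]$. Extend it to a 1-Lipschitz map on $\mathbb R^D$ by Kirszbraun's theorem. Then $\|F(x)-F(y)\|\ge\frac12\|x-y\|-3r$ on $S$. Theorem 1(i) gives the required $f$ within $w$ of $F$. ∎
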